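\documentclass[pra,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\matele}[3]{\langle #1 | #2 | #3 \rangle}
\newcommand{\rk}{{\rm Rank}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\spn}{{\rm span}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cS}{{\cal S}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A short proof of strict-completeness in bounded-rank quantum-state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baldwin, Deutsch, and Kalev showed that if a low-rank density matrix can be completed block by block from measured elements that include its diagonal, then no other state, of any rank, fits the data. We derive this theorem from a one-line inequality, without Schur complements, inertia formulas, or matrix inverses. The same inequality gives their criterion for rank-$r$ completeness and both of their strictly-complete measurements. Their $4r+1$ bases, built for dimensions that are powers of two, can be replaced by $4r$ bases given by one formula in every dimension. We also show that block-by-block completion, which their proof uses, cannot be weakened to mere uniqueness among states of rank at most $r$, unless $r=1$.
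\end{abstract}

\maketitle

\section{Introduction}
Quantum-state tomography (QST) of a general $d$-dimensional system calls for $d^2$ measurement outcomes. Far fewer suffice when the state is known to have rank at most $r\ll d$~\cite{Flammia05,Gross10,Heinosaari13,Chen13,Goyeneche15}. The most useful measurements in this regime are the strictly-complete ones. They single out a low-rank state among all states, so that it can be found by convex optimization.

Baldwin, Deutsch, and Kalev (BDK)~\cite{BDK15,BDK16} studied element-probing POVMs (EP-POVMs), whose probabilities reveal some entries of the density matrix. They describe a rank-$r$ complete EP-POVM by a family of principal submatrices from which the missing entries can be filled in. Their main theorem, Proposition~1 of Ref.~\cite{BDK15}, says that such a POVM is strictly-complete if it also measures the diagonal. Their method yields two strictly-complete measurements, one with $(2d-r)r+1$ outcomes and one made of $4r+1$ bases. The proof has two stages. Rank additivity for Schur complements reconstructs the state, and the Haynsworth inertia formula then excludes competitors of higher rank.

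Related uniqueness results have been obtained from the block factorization and positivity criterion for generalized Schur complements~\cite{FWang22}, and from spectral decompositions of overlapping principal submatrices~\cite{Bishop14,Sofi26}. Laurent and Varvitsiotis~\cite{Laurent14}, following Connelly~\cite{Connelly82}, certify uniqueness by constructing a stress matrix and checking its corank and a nondegeneracy condition. Wang {\em et al.}~\cite{YWang24} invoke the BDK theorem to obtain $O(r\log(d/r))$ strictly-complete bases in arbitrary dimension.

Here we show that the state need not be reconstructed or factorized at all. Evaluating a competing state on a null vector of the true one shows that it can only be larger, as a quadratic form, on the first submatrix where the two differ. Its trace there is then too large. The inequality itself is classical. It is a finite-dimensional case of the minimality of Krein's positive extension~\cite{Krein47,Sebestyen22}, or of the variational formula for the Schur complement~\cite{Anderson75}. Null vectors are also the basis of the stress method, and the comparison of traces is due to BDK. Our contribution is the direct route from these ideas to the theorem. None of the cited results is used in the proofs.

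Section~\ref{sec:setting} fixes the terminology, and Sec.~\ref{sec:blocks} states the hypothesis of the theorem. The whole proof is in Sec.~\ref{sec:proof}. We treat the two measurements in Sec.~\ref{sec:examples} and conclude in Sec.~\ref{sec:conclusions}. The Appendix, which the proof does not need, shows that a more literal reading of the BDK proposition is false.

\section{Element-probing measurements}\label{sec:setting}
Fix an orthonormal basis $\ket{0},\ldots,\ket{d-1}$ and an integer $1\le r<d$. Let $\cS$ be the set of states and $\cS_r$ the set of states of rank at most $r$. Given a POVM $\{E_\mu\}$, we call a linear function of $\rho$ {\em measured} if it is a linear combination of the functions $\tr(E_\mu\rho)$. The trace is always measured, because $\sum_\mu E_\mu=I$. Several POVMs or bases are counted as one POVM by choosing among them at random.

A state $\sigma$ is {\em consistent} with $\rho$ if it has the same outcome probabilities. In that case every measured function vanishes on
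\begin{equation}
\Delta=\sigma-\rho .
\end{equation}

\head{Definition~1.} A POVM is {\em rank-$r$ complete} if almost every $\rho\in\cS_r$ is consistent with no other state in $\cS_r$. It is {\em rank-$r$ strictly-complete} if almost every $\rho\in\cS_r$ is consistent with no other state in $\cS$. The exceptional states form the {\em failure set}.
\medskip

Here ``almost every'' refers to Lebesgue measure on the complex $d\times r$ matrices $X$, with $\rho=XX^\dagger/\tr(XX^\dagger)$. An $r\times r$ principal minor of $XX^\dagger$ is the squared modulus of a minor of $X$. Thus, for almost every $\rho\in\cS_r$, all $r\times r$ principal submatrices are nonsingular.

\section{Completion by principal submatrices}\label{sec:blocks}
BDK work with principal submatrices of $\rho$ in the form
\begin{equation}\label{block}
M=\begin{pmatrix}A&B^\dagger\\ B&C\end{pmatrix},\qquad \rk(A)=\rk(\rho),
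\end{equation}
where $A$ and $B$ are known and $C$ is sought. For instance, the pure-state POVM of Flammia {\em et al.}~\cite{Flammia05} measures the first row of $\rho$, and one takes $M=\rho$ and $A=\rho_{0,0}$.

Let $\cW$ be the span of the basis vectors that index $M$, and let $\cA\subseteq\cW$ be the subspace on which $A$ acts. We allow any subspace $\cA$, so the form~\eqref{block} may be reached by a unitary change of basis in $\cW$. Since $\dim\rho\cA\ge\rk(A)=\rk(\rho)$, the image $\rho\cA$ is the whole range of $\rho$. In particular,
\begin{equation}\label{span}
\rho\cA=\rho\cW .
\end{equation}
We keep only this weaker condition.

\head{Definition~2.} Given a POVM, a {\em completion sequence} for $\rho$ is a list of partitioned principal submatrices $M_1,\ldots,M_m$, each obeying Eq.~\eqref{span}, such that
\begin{itemize}
\item[(i)] the entries of $A_i$ and $B_i$, as functions of the density matrix, are linear combinations of measured elements and entries of $M_1,\ldots,M_{i-1}$;
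\item[(ii)] every element of the density matrix is measured or lies in some $M_i$.
\end{itemize}

These submatrices are the family ${\cal M}$ of Ref.~\cite{BDK15}. BDK present its existence as the general description of a rank-$r$ complete EP-POVM, and their proof of Proposition~1 starts from it. It is therefore the hypothesis we adopt. For $r\ge2$ it cannot be replaced by rank-$r$ completeness in the sense of Definition~1, as we show in the Appendix.

\section{Strict-completeness from positivity}\label{sec:proof}
Among positive matrices with given blocks $A$ and $B$, the submatrix of $\rho$ is the smallest.

\head{Lemma~1.} Let $\rho,\sigma\ge0$ and $\Delta=\sigma-\rho$, and let $\cA\subseteq\cW$ satisfy $\rho\cA=\rho\cW$. If $\matele{w}{\Delta}{a}=0$ for all $w\in\cW$ and $a\in\cA$, then $\matele{w}{\Delta}{w}\ge0$ for all $w\in\cW$.

\noindent{\em Proof.} Given $w$, choose $a\in\cA$ with $\rho\ket{a}=\rho\ket{w}$, and put $\ket{v}=\ket{w}-\ket{a}$. Then
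\begin{equation}\label{key}
\matele{w}{\Delta}{w}=\matele{v}{\Delta}{v}=\matele{v}{\sigma}{v}\ge0 .
\end{equation}
The first equality holds because the terms containing $a$ vanish, and the second because $\rho\ket{v}=0$.\hfill$\square$
\medskip

For the POVM of Flammia {\em et al.} this already settles the matter. The lemma gives $\Delta\ge0$, and $\tr(\Delta)=0$, so $\Delta=0$. The general case is the same argument, applied to one submatrix.

\head{Theorem~1.} Let $\rho$ have a completion sequence, and suppose that the diagonal is measured, or merely the trace of each $M_i$. Then no other state is consistent with $\rho$. If this hypothesis holds for almost every $\rho\in\cS_r$, the POVM is rank-$r$ strictly-complete.

\noindent{\em Proof.} Let $\sigma\ne\rho$ be consistent with $\rho$, and let $\Delta_i$ be the submatrix of $\Delta$ in the position of $M_i$. By (ii), there is a first $i$ with $\Delta_i\neq0$. By (i), $\Delta_i$ vanishes in the positions of $A_i$ and $B_i$. Lemma~1 gives $\Delta_i\ge0$, and hence $\tr(\Delta_i)>0$. But this trace is measured, so it is zero.\hfill$\square$
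\medskip

This proves the BDK theorem. Their other general criteria need only a different last step.

\head{Proposition~1.} Let $\rho$ have a completion sequence, and let $\sigma$ be consistent with $\rho$. With no assumption on the diagonal, $\sigma=\rho$ if either
\begin{itemize}
\item[(a)] $\rk(\sigma)\le\rk(A_i)$ for every $i$, or
\item[(b)] every $A_i$ and $B_i$ is measured.
\end{itemize}

\noindent{\em Proof.} Otherwise take the first $\Delta_i\ne0$, so that $\Delta_i\ge0$ as above. In case (a), $\sigma$ shares the block $A_i$ with $\rho$, so it too obeys the rank condition in Eq.~\eqref{block}, and hence Eq.~\eqref{span}. Exchanging the two states in Lemma~1 gives $\Delta_i\le0$, a contradiction. In case (b), Lemma~1 gives $\Delta_j\ge0$ for every $j$. By (ii), no diagonal entry of $\Delta$ is negative, so $0=\tr(\Delta)\ge\tr(\Delta_i)>0$.\hfill$\square$
\medskip

Part (a), with each $A_i$ of rank $r$, is the BDK test for rank-$r$ completeness. In the setting of part (b), a Hermitian perturbation $\Delta$ that preserves the probabilities has $\Delta_i=0\oplus V_i$, and BDK characterize strict-completeness by the presence of a negative eigenvalue in some $V_i$. The proof of (b) shows that both properties always hold there. If $\Delta\neq0$, then some $V_i$, which may depend on $\Delta$, has a negative eigenvalue.

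\section{Two strictly-complete measurements}\label{sec:examples}
To apply Theorem~1 we need only name a completion sequence. In both examples the elements measured for rank $r-1$ are among those measured for rank $r$, so the measurements can be refined step by step, as BDK propose.

\subsection{Example 1: the first $r$ rows}\label{ssec:rows}
The first BDK measurement has the elements
\begin{align}
E_k&=a_k\ket{k}\bra{k},\nonumber\\
E_{k,n}&=b_k\bigl(I+\ket{k}\bra{n}+\ket{n}\bra{k}\bigr),\nonumber\\
\widetilde E_{k,n}&=b_k\bigl(I-\ii\ket{k}\bra{n}+\ii\ket{n}\bra{k}\bigr),\label{rows}
\end{align}
for $0\le k<r$ and $k<n<d$, together with $I$ minus their sum. The weights $a_k,b_k>0$ are small enough to make the last element positive. There are $(2d-r)r+1$ outcomes.

The probabilities are $a_k\rho_{k,k}$, $b_k(\tr\,\rho+2\,{\rm Re}\,\rho_{k,n})$, and $b_k(\tr\,\rho-2\,{\rm Im}\,\rho_{k,n})$, so the first $r$ rows and columns are measured. Take the single submatrix $M_1=\rho$, whose trace is measured, with $A_1$ its leading $r\times r$ block. By Theorem~1, $\rho$ is determined among all states whenever $\rk(A_1)=\rk(\rho)$. Hence the POVM is rank-$r$ strictly-complete, and it can fail only where $A_1$ is singular.

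\subsection{Example 2: a band of diagonals}\label{ssec:band}
Suppose that $\rho_{j,k}$ is measured whenever $|j-k|\le r$. For $n=r+1,\ldots,d-1$, take
\begin{align}
\cW_n&=\spn\{\ket{0},\ldots,\ket{n}\},\nonumber\\
\cA_n&=\spn\{\ket{n-r},\ldots,\ket{n-1}\}.\label{windows}
\end{align}
The entries of $A_n$ and $B_n$ are the $\rho_{j,k}$ with $j\le n$ and $n-r\le k<n$. Those with $j=n$ lie in the band. The others lie in the preceding submatrix, or in the band if $n=r+1$. The last submatrix is all of $\rho$. This is therefore a completion sequence whenever each $A_n$ has the rank of $\rho$, and by Theorem~1 any POVM that measures the band is rank-$r$ strictly-complete. One pass through $d-r-1$ submatrices replaces the double induction of Ref.~\cite{BDK15}.

It remains to measure the band. For $1\le k\le r$ and $s\in\{0,1\}$, form the pairs
\begin{equation}\label{pairs}
\{j,j+k\},\quad 0\le j<d-k,\quad \lfloor j/k\rfloor\equiv s \!\!\pmod 2 .
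\end{equation}
They are disjoint, because adding $k$ to $j$ changes the parity of $\lfloor j/k\rfloor$. For each $\omega\in\{1,\ii\}$, the vectors
\begin{equation}\label{bases}
\frac{\ket{j}\pm\omega\ket{j+k}}{\sqrt2},
\end{equation}
together with $\ket{l}$ for every unpaired $l$, form an orthonormal basis. This gives $4r$ bases. The vectors~\eqref{bases} have probabilities
\begin{equation}
p^\pm=\tfrac12(\rho_{j,j}+\rho_{j+k,j+k})\pm{\rm Re}(\omega\rho_{j,j+k}).
\end{equation}
The differences $p^+-p^-$ give all off-diagonal elements of the band. For $k=s=1$ the index $0$ is unpaired, so $\rho_{0,0}$ is measured, and the sums $p^++p^-$ with $k=1$ then give the rest of the diagonal. Thus {\em $4r$ orthonormal bases are rank-$r$ strictly-complete in every dimension}. For $r=1$ and even $d$ they are the four bases of Goyeneche {\em et al.}~\cite{Goyeneche15}, with the indices $d-1$ and $0$ left unpaired.

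The original $4r+1$ bases are covered as well. There $d$ is a power of two and $r\le d/2$, so the cycles of $j\mapsto j+k \pmod d$ have even length and split into two sets of disjoint pairs. BDK use these pairs in place of Eq.~\eqref{pairs} and add the computational basis. The band is then measured after any cyclic shift of the indices. Of the $d$ cyclic windows $\{i,\ldots,i+r-1\}$, Eq.~\eqref{windows} omits $r+1\ge2$ consecutive ones, and a shift places the omitted run wherever we like. Failure therefore requires singular submatrices on two windows whose starting points are not adjacent, which recovers the smaller failure set noted by BDK.

\section{Summary and conclusions}\label{sec:conclusions}
The uniqueness results of Baldwin, Deutsch, and Kalev follow from Eq.~\eqref{key}. On the first submatrix where a consistent state differs from the true one, the difference is positive semidefinite. A measured trace then gives strict-completeness, and exchanging the two states gives rank-$r$ completeness. The argument uses no formula for the missing elements, and it applies unchanged when the blocks $A_i$ are singular, as long as Eq.~\eqref{span} holds.

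We have considered exact probabilities only; estimation from noisy data is discussed in Ref.~\cite{BDK16}. We do not claim that $4r$ is the least possible number of bases.

\appendix
\section{The hypothesis cannot be weakened}
One could read Proposition~1 of Ref.~\cite{BDK15} as assuming only a measured diagonal and rank-$r$ completeness in the sense of Definition~1. We show that this reading is true for $r=1$ and false for every $r\ge2$. Like BDK, we consider POVMs that measure a set of elements and nothing more. Any symmetric set of positions containing the diagonal is realized by elements of the form~\eqref{rows}.

{\em Rank one.} Join $j$ and $k$ when $\rho_{j,k}$ is measured, and let $\rho$ be a pure state with no zero amplitude. If the graph is disconnected, reversing the signs of the amplitudes on one component gives another consistent pure state. So rank-$1$ completeness forces a connected graph. Whenever $\{j,k\}$ and $\{k,l\}$ are edges, the submatrix on $\{j,k,l\}$ with $A=\rho_{k,k}$ supplies the edge $\{j,l\}$. Repeating this gives a completion sequence, and Theorem~1 applies.

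{\em Rank two.} The example reflects the distinction between global and universal rigidity~\cite{Laurent14}. Let $d=5$, and measure the diagonal and the elements $\rho_{0,j},\rho_{1,j}$ for $j=2,3,4$. Consider a Hermitian matrix with these elements and with $(0,1)$ entry $z$. If $\rho_{j,j}>0$, its principal minor on $\{0,1,j\}$ is
\begin{equation}
\rho_{j,j}\bigl(R_j-|z-c_j|^2\bigr),\qquad c_j=\rho_{0,j}\rho_{j,1}/\rho_{j,j},
\end{equation}
where $R_j$ depends only on measured elements. For consistent $\rho,\sigma\in\cS_2$ these minors vanish, so each $c_j$ is equidistant from $\rho_{0,1}$ and $\sigma_{0,1}$. Unless $c_2,c_3,c_4$ are collinear, this forces $\sigma_{0,1}=\rho_{0,1}$. The first two rows then agree, and $\sigma=\rho$ by Sec.~\ref{ssec:rows}, provided the leading $2\times2$ block is nonsingular.

Let $e_0,\ldots,e_4$ be orthonormal and put $(u_2,u_3,u_4)=(1,1+\ii,1-\ii)$. Let $10\rho_*$ be the Gram matrix of
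\begin{equation}
x_0=e_0,\quad x_1=e_1,\quad x_j=e_0+u_je_1 .
\end{equation}
Then $\rho_*\in\cS_2$, and the points $10c_j$ are $1/2$ and $(1\mp\ii)/3$, which are not collinear. After clearing denominators, collinearity is thus a nontrivial polynomial condition on the real and imaginary parts of $X$. It holds only on a null set, so the POVM is rank-$2$ complete.

Now let $10\sigma_*$ be the Gram matrix of
\begin{align}
y_0&=e_0,\qquad y_1=\tfrac35e_0+\tfrac45e_1,\nonumber\\
y_j&=e_0+\tfrac14(5u_j-3)e_1+s_je_j,
\end{align}
with $s_2=\sqrt3/2$ and $s_3=s_4=\sqrt3/4$. The vectors $y_0,y_1$ have unit length, and
\begin{equation}
\langle y_0|y_j\rangle=1,\quad\langle y_1|y_j\rangle=u_j,\quad\|y_j\|^2=1+|u_j|^2 .
\end{equation}
So $\sigma_*$ is consistent with $\rho_*$. It is positive definite, since the five vectors are independent. For every $\rho\in\cS_2$ near $\rho_*$, the matrix $\sigma_*+\rho-\rho_*$ is then a full-rank state consistent with $\rho$. These $\rho$ form a set of positive measure, so the POVM is not rank-$2$ strictly-complete.

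{\em Higher rank.} Add $r-2$ indices and measure their rows entirely. Write consistent $\rho,\sigma\in\cS_r$ as Gram matrices. The added vectors have the same Gram matrix in both, and are independent for almost every $\rho$. Project the five original vectors onto the orthogonal complement of the added ones. This subtracts the same matrix, fixed by measured elements, from both $5\times5$ submatrices, and leaves two matrices of rank at most two. The rank-two argument shows that they agree, and hence $\sigma=\rho$, unless a rational function of the real and imaginary parts of $X$ vanishes. That function is nonzero at the state proportional to $\rho_*\oplus I$, so the POVM is rank-$r$ complete. Strict-completeness fails near that state, by comparison with $\sigma_*\oplus I$ as before.

\end{document}
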